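\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{cite}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\bag}{\mathcal{B}}
\DeclareMathOperator{\rank}{rank}

\title{Sparse Implicit LDL Factorization via Row Bases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sparse symmetric matrix over a general field may have no usable pivot where a tree decomposition calls for one.
Solomonik showed that it can still be factored at the cost of sparse Cholesky, if the triangular factor is kept as a product of sparse transformations.
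Given a binary tree decomposition with bags $\bag_t$, this peeled implicit LDL decomposition takes $O(\sum_t|\bag_t|^\omega)$ field operations, where $\omega>2$ is an exponent for matrix multiplication.
We give a short proof of this theorem, including its sparsity bounds, with matrix multiplication as the only black box.
At each bag, one row basis selects the vertices to eliminate, and a second selects the vertices to pass to the parent.
Afterwards only the number of passed vertices matters.
The proof therefore needs no null-space method, no saddle-point invariant, and no LDL factorization of a singular block.
Given a decomposition of width $\tau\ge1$ for an $n\times n$ matrix, we also recover the bound $O(n\tau^{\omega-1})$, with explicit factors if the nullity is $O(\tau)$.
\end{abstract}

\section{Introduction}

Since the work of Strassen~\cite{strassen}, the standard dense triangular factorizations have been reduced one by one to matrix multiplication.
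We write $O(n^\omega)$ for the cost of an $n\times n$ product, with $\omega>2$ fixed.
Bunch and Hopcroft~\cite{bh} reached this cost for LU factorization of nonsingular matrices, and Ibarra, Moran, and Hui~\cite{imh} for matrices of any rank.
Dumas and Pernet~\cite{dp} reached it for symmetric indefinite (LDL) factorization.
For a sparse positive definite matrix with a tree decomposition of width $\tau$, applying dense kernels from the leaves to the root gives a Cholesky factorization in $O(n\tau^{\omega-1})$ operations.

Without definiteness, the blocks met along the way can be singular.
Alon and Yuster~\cite{ay} extended nested dissection to nonsingular systems over any field.
Fomin et al.~\cite{fomin} performed Gaussian elimination in $O(n\tau^2)$ operations on path and tree-partition decompositions of width $\tau$.
F\"urer, Hoppen, and Trevisan reached this cost on general tree decompositions for diagonalization by congruence~\cite{fht20}, and later treated unsymmetric elimination~\cite{fht25}.
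Solomonik~\cite[Theorem~5.9]{sol} matched the Cholesky bound, with fast matrix multiplication, for LDL over an arbitrary field.
His factorization is implicit, and uses an operation called peeling to remove linearly dependent rows.
Over GF(2), it has been applied to the simulation of Clifford circuits~\cite{ps}, following earlier treewidth-based simulation by Gosset et al.~\cite{gosset}.
In this paper we give a simpler proof of Solomonik's theorem, through a simpler algorithm with the same form of output and the same bounds.

The difficulty lies in the vertices that cannot be eliminated at their own bag and have to wait.
Both of the symmetric sparse algorithms above maintain these vertices as the constraint block of a saddle-point matrix.
In~\cite{fht20}, the block is kept in echelon form through a case analysis at each forgotten vertex.
In~\cite{sol}, each bag first pairs constraints with other vertices, using a version of the null-space method developed for this purpose.
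It then factors a possibly singular block, and peels to restore full rank of the constraints.

We show that this structure can be forgotten.
A waiting vertex joins the parent bag as an ordinary vertex, and we need only ensure that few vertices wait.
Let $W$ be the vertices that occur only in a leaf bag, and let $S$ be the rest of that bag.
By symmetry, a row basis of the block on $W$ indexes a nonsingular principal submatrix, and eliminating it leaves a zero block on the rest of $W$.
The leftover rows are then supported on $S$, so all but $|S|$ of them can be peeled.
Thus no bag of a binary tree grows by more than a factor of three.
The same fact about row bases also gives the dense factorization that we need.

Several ingredients come from earlier work.
Handing uneliminated vertices to the parent is the delayed pivoting of the multifrontal method of Duff and Reid~\cite{dr}.
Bounding their number by linear dependence appears in~\cite{fht20,sol}.
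Our step at a bag corresponds to the last two stages of~\cite[Algorithm~5.2]{sol}, and our dense recursion borrows the two-thirds split of~\cite[Algorithm~4.1]{sol}.
After the definitions in Section~\ref{sec:bg}, the simplifications are as follows:
\begin{itemize}
\item in Section~\ref{sec:dense}, we select a nonsingular block before factoring it, so that dense LDL becomes a recursion on nonsingular matrices with no low-rank branch;
\item in Section~\ref{sec:alg}, we prove the main theorem by deleting one leaf of the tree at a time, with an invariant that concerns only the graph, so that the null-space method of~\cite[Sections~2.3, 2.4, and~3]{sol} is not needed in any form;
\item in Section~\ref{sec:cor}, we obtain the $O(n\tau^{\omega-1})$ bound by skipping small steps, in place of a theorem on merging bags, and then recover the corollaries of~\cite{sol} on explicit factors for small nullity, LU, and parallel depth.
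\end{itemize}
The proof of the main theorem is self-contained.
Its one classical subroutine, the computation of a row basis, is proved in Appendix~\ref{app}.

\section{Background}
\label{sec:bg}

\subsection{Notation and Algebraic Setting}

Fix a field $\F$ and an automorphism $a\mapsto a^*$ with $a^{**}=a$, which may be the identity.
The matrix $M^H$ is the transpose of $M$ with $*$ applied to each entry, and $M$ is $H$-symmetric if $M^H=M$.
The rows and columns of such a matrix are labelled by vertices, and keep their labels when permuted.
In the graph of $M$, distinct vertices $u,v$ are adjacent if $m_{uv}\ne0$.

We write $M[X,Y]$ for the submatrix with rows $X$ and columns $Y$, where a colon means all of them, and $\oplus$ for the block-diagonal sum.
Empty matrices are allowed.
If $M[R,R]$ is nonsingular and $\bar R$ is the set of the other vertices, the Schur complement is the $H$-symmetric matrix
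\[
M/R=M[\bar R,\bar R]-M[\bar R,R]\,M[R,R]^{-1}M[R,\bar R].
\]
A \emph{row basis} of a matrix is a set of indices whose rows form a basis of its row space.
As in~\cite{sol}, cost means the number of arithmetic operations in $\F$.
We also count zero tests, but not the handling of indices.

\subsection{LDL Decomposition}

A \emph{pivot} is a nonsingular $H$-symmetric matrix that is either $1\times1$, or $2\times2$ with zero diagonal.
A (reduced) \emph{LDL decomposition} of $A$ is an identity $P^TAP=LDL^H$.
Here $P$ is a permutation matrix, $D$ is a block-diagonal sum of pivots, and $L$ is lower trapezoidal with an identity block in the position of each pivot.
The order of $D$ is then $\rank(A)$.

An \emph{elimination} replaces $M$ by $M'$ by means of an identity
\begin{equation}\label{eq:elim}
M=Q\,(E\oplus M')\,Q^H,\qquad Q=\begin{bmatrix}I&0\\Z&I\end{bmatrix},
\end{equation}
in which $E$ is a pivot.
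Multiplying out shows that $E$ is the leading block of $M$ and that $M'$ is its Schur complement.
We speak of a \emph{vertex elimination} if $E$ is $1\times1$, and of an \emph{edge elimination} otherwise.

Eliminations can be done in bulk.
Suppose that $R$ is ordered first, and that $M[R,R]$ is nonsingular with LDL decomposition $L_1D_1L_1^H$.
Then
\begin{equation}\label{eq:block}
M=N\,(D_1\oplus M/R)\,N^H,\qquad
N=\begin{bmatrix}L_1&0\\ M[\bar R,R]\,M[R,R]^{-1}L_1&I\end{bmatrix}.
\end{equation}
Partitioning $N$ after the first pivot of $D_1$ gives
$N=\left[\begin{smallmatrix}I&0\\Z&N'\end{smallmatrix}\right]
=\left[\begin{smallmatrix}I&0\\Z&I\end{smallmatrix}\right](I\oplus N')$,
which splits off one elimination~\eqref{eq:elim}.
Repeating this with $N'$ shows that~\eqref{eq:block} is a sequence of vertex and edge eliminations leading from $M$ to $M/R$.
Their transformations are read off the columns of $N$.

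\section{Dense Factorization in Matrix Multiplication Time}
\label{sec:dense}

We use two classical facts about row bases.
The first follows from fast LU factorization~\cite{imh}, and a direct proof is in Appendix~\ref{app}.
The second is a textbook property of symmetric matrices.

\begin{lemma}\label{lem:basis}
Let $C$ have at most $m$ rows and at most $m$ columns.
With $O(m^\omega)$ operations we can compute a row basis $R$ of $C$, the matrix $X$ with $C=X\,C[R,:]$, and, if $C$ is nonsingular, $C^{-1}$.
\end{lemma}

\begin{lemma}\label{lem:principal}
If $R$ is a row basis of an $H$-symmetric matrix $C$, then $C[R,R]$ is nonsingular and $C/R=0$.
\end{lemma}
\begin{proof}
Write $C=X\,C[R,:]$, so that $C[:,R]=X\,C[R,R]$.
Since $C[:,R]=C[R,:]^H$ has rank $|R|$, so does $C[R,R]$.
Moreover, $C[:,R]\,C[R,R]^{-1}C[R,:]=X\,C[R,:]=C$, which gives $C/R=0$.
\end{proof}

These facts let us cut a nonsingular matrix into two nonsingular pieces of comparable order.

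\begin{lemma}\label{lem:dense}
An LDL decomposition of a nonsingular $H$-symmetric matrix $M$ of order $m$ can be computed with $O(m^\omega)$ operations.
\end{lemma}
\begin{proof}
If $m\in\{1,2\}$, then $M$ is a pivot, or becomes one after a vertex elimination at a nonzero diagonal entry.
For $m\ge3$, let $h=\lfloor m/3\rfloor\ge m/5$.
Delete the last $h$ rows and columns of $M$, and let $R$ be a row basis of what remains.
The deletion lowers the rank by at most $2h$, so
\[
h\le m-2h\le|R|\le m-h.
\]
By Lemma~\ref{lem:principal}, $M[R,R]$ is nonsingular, and hence so is $M/R$.
Both have order at most $4m/5$.
Factor them recursively, and order the vertices so that $M[R,R]=L_1D_1L_1^H$ and $M/R=L_2D_2L_2^H$.
By~\eqref{eq:block}, the matrices $L=N(I\oplus L_2)$ and $D=D_1\oplus D_2$ give an LDL decomposition of $M$.

By Lemma~\ref{lem:basis}, the work outside the recursive calls is at most $cm^\omega$ for a constant $c$.
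Since $|R|^\omega+(m-|R|)^\omega\le m(4m/5)^{\omega-1}\le\frac45m^\omega$, induction bounds the total by $5cm^\omega$.
\end{proof}

\section{Sparse LDL Factorization}
\label{sec:sparse}

A \emph{tree decomposition} of a graph assigns a set of vertices $\bag_t$, called a bag, to each node $t$ of a tree.
The nodes whose bags contain a given vertex must form a nonempty subtree, and each edge must lie within a bag.
The width is $\max_t|\bag_t|-1$, and the treewidth is the least possible width.
We root the tree, and call it \emph{binary} if each node has at most two children.
For a node $t$ with parent $p(t)$, we put $S_t=\bag_t\cap\bag_{p(t)}$.
At the root, $S_t=\emptyset$.

\subsection{LDL Factorization with Peeling}

The form of the output is that of~\cite[Definitions~5.4 and~5.5]{sol}.

\begin{definition}[Peeled Implicit LDL Decomposition]
A \emph{peeling} removes the last vertex of $M$, leaving $M'$, by means of an identity
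\begin{equation}\label{eq:peel}
M=QM'Q^H,\qquad
M'=\begin{bmatrix}M_{11}&C^H\\C&0\end{bmatrix},\qquad
Q=\begin{bmatrix}I&0\\0&I\\0&x^H\end{bmatrix}.
\end{equation}
It applies when the last vertex lies in a trailing zero principal block, and its row is a combination of the rows of the other vertices of that block.
A \emph{peeled implicit LDL decomposition} of $A$ is a sequence $Q_1,\dots,Q_\ell$ of permutation, elimination, and peeling transformations such that $Q_1\cdots Q_\ell=PL$ for an LDL decomposition $P^TAP=LDL^H$.
Each $Q_i$ is extended by the identity on the vertices eliminated before it.
\end{definition}

The condition on the product holds automatically, so our task is only to remove every vertex.

\begin{lemma}\label{lem:product}
Any sequence of permutations, eliminations, and peelings that reduces $A$ to the empty matrix is a peeled implicit LDL decomposition of $A$, with $D$ the block-diagonal sum of its pivots.
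\end{lemma}
\begin{proof}
Composing the identities gives $A=GDG^H$ with $G=Q_1\cdots Q_\ell$.
By induction on $\ell$, the operations after the first have a product $P'L'$ of the required form.
If the first operation is a permutation, absorb it into $P'$.
If it is an elimination, or a peeling whose transformation has last row $y$, then respectively
\begin{equation}\label{eq:product}
G=(I\oplus P')\begin{bmatrix}I&0\\P'^TZ&L'\end{bmatrix}
\qquad\text{or}\qquad
G=(P'\oplus1)\begin{bmatrix}L'\\yP'L'\end{bmatrix}.
\end{equation}
Both have the required form.
\end{proof}

\subsection{Sparse LDL Algorithm}
\label{sec:alg}

Algorithm~\ref{alg} works in place on a sparse matrix $M$.
The \emph{front} $F_t$ consists of the bag $\bag_t$ and the vertices passed up by the children of $t$.
We call lines~\ref{li:first}--\ref{li:last} the \emph{step} at $t$.
A transformation \emph{acts on} a set $F$ if it agrees with the identity outside $F\times F$.

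\begin{algorithm}[ht]
\caption{Row-Basis-LDL$(A,T)$}\label{alg}
\begin{algorithmic}[1]
\Require An $H$-symmetric matrix $A$ and a binary tree decomposition $T$ of its graph.
\Ensure The operations performed form a peeled implicit LDL decomposition of $A$.
\State $M\gets A$, and $F_t\gets\bag_t$ for every node $t$
\For{each node $t$, children before parents}
\State $W\gets F_t\setminus S_t$
\State Find a row basis $R$ of $M[W,W]$ and eliminate it, so that $M\gets M/R$\label{li:first}
\State Find a row basis $J$ of $M[W\setminus R,S_t]$ and peel the other vertices of $W\setminus R$\label{li:last}
\State If $t$ is not the root, $F_{p(t)}\gets F_{p(t)}\cup J$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:step}
Suppose that all neighbors of $W$ in the graph of $M$ lie in $F_t$.
Then the step at $t$ can be carried out with $O(|F_t|^\omega)$ operations, using at most $|W|$ transpositions together with eliminations and peelings that act on $F_t$.
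It changes no entry of $M$ outside $F_t\times F_t$, and $|J|\le|S_t|$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:principal}, $M[R,R]$ is nonsingular.
Factor it by Lemma~\ref{lem:dense}, swap $R$ into the leading positions in the resulting order, and eliminate it by~\eqref{eq:block}.
The columns $M[:,R]$ vanish outside $F_t$.
Hence the eliminations act on $F_t$, and the update is confined to $F_t\times F_t$.

Let $W'=W\setminus R$.
The block of $M/R$ on $W'$ is $M[W,W]/R$, which is zero by Lemma~\ref{lem:principal}.
So the rows $W'$ of $M/R$ vanish outside the columns $S_t$.
It follows that $|J|\le|S_t|$, and that each of these rows, taken in full, is a combination of the rows $J$.
Swap $W'$ into the trailing positions, with $J$ first, and peel the vertices of $W'\setminus J$ from the end by~\eqref{eq:peel}.
Lemma~\ref{lem:basis} supplies the coefficients.

The arithmetic consists of a constant number of matrix sums, products, and uses of Lemmas~\ref{lem:basis} and~\ref{lem:dense}, all in dimension at most $|F_t|$.
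\end{proof}

\begin{theorem}\label{thm:main}
Let $A\in\F^{n\times n}$ be $H$-symmetric, and let $T$ be a binary tree decomposition of its graph.
Algorithm~\ref{alg} computes a peeled implicit LDL decomposition of $A$ with
\[
O\Big(\sum_{t\in T}|\bag_t|^\omega\Big)
\]
operations in $\F$.
The transformations produced at a node $t$ act on $O(|\bag_t|)$ rows and columns, and each elimination or peeling among them has at most $6|\bag_t|$ off-diagonal nonzeros.
\end{theorem}
\begin{proof}
We claim that the fronts of the unprocessed nodes always form a tree decomposition of the graph of $M$, in which $F_t\cap F_{p(t)}=S_t$ for each non-root node $t$.
This is true at the start.

The next node $t$ to be processed is a leaf of this decomposition.
The vertices of $W$ are not in the front of its parent, so they lie in no unprocessed front other than $F_t$.
Their neighbors therefore lie in $F_t$, and Lemma~\ref{lem:step} applies.
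After the step, what is left of $F_t$ is $S_t\cup J$, and every new edge lies in this set.
If $t$ is not the root, the enlarged front of $p(t)$ contains $S_t\cup J$, so discarding $t$ leaves a tree decomposition.
The vertices of $J$ now lie in that front alone, so the intersections of adjacent fronts are unchanged.
This proves the claim.

At the root, $W$ contains all remaining vertices and $|J|\le|S_t|=0$.
So $M$ ends up empty, and the output is correct by Lemma~\ref{lem:product}.

A child $c$ of $t$ adds at most $|S_c|\le|\bag_t|$ vertices to $F_t$, so $|F_t|\le3|\bag_t|$.
The bounds now follow from Lemma~\ref{lem:step}, since an elimination has off-diagonal nonzeros in at most two columns and a peeling has them in one row.
\end{proof}

\subsection{Treewidth Bounds, Explicit Factors, and LU}
\label{sec:cor}

We now recover~\cite[Corollaries~5.10--5.12]{sol}.

\begin{corollary}\label{cor:tw}
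Let $A\in\F^{n\times n}$ be $H$-symmetric, and let a tree decomposition of its graph of width $\tau\ge1$ be given.
A peeled implicit LDL decomposition of $A$ can be computed with $O(n\tau^{\omega-1})$ operations.
If $n-\rank(A)=O(\tau)$, so can an explicit LDL decomposition.
\end{corollary}
\begin{proof}
Make the tree binary by duplicating bags, and put $k=\tau+1$.
Run Algorithm~\ref{alg}, but at each non-root node with $|W|<2k$, skip the step and set $J=W$.
The proof of correctness is unaffected.
Every node passes up fewer than $2k$ vertices, so each front has at most $5k$.
Each step performed below the root removes at least $|W|-|S_t|\ge k$ vertices.
Hence at most $n/k+1$ steps are performed, each of cost $O(k^\omega)$.

By~\eqref{eq:product}, the rows of $L$ for eliminated vertices are copied from the elimination transformations without arithmetic.
The other $n-\rank(A)=O(k)$ rows are obtained by multiplying the corresponding rows of the identity by $Q_1\cdots Q_\ell$, from left to right.
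Within one step, the eliminations multiply to the matrix $N$ of~\eqref{eq:block}, and the peelings multiply to an identity matrix with their coefficient rows appended.
Both matrices are known and act on at most $5k$ vertices.
Applying them to $O(k)$ rows therefore costs $O(k^\omega)$ per step.
\end{proof}

The next corollary uses the embedding from~\cite[Lemma~5.7]{sol}.

\begin{corollary}
Let $B\in\F^{m\times n}$, and let a tree decomposition of width $\tau\ge1$ be given for the graph of
$A=\left[\begin{smallmatrix}0&B^H\\B&0\end{smallmatrix}\right]$.
With $O((m+n)\tau^{\omega-1})$ operations we can compute an LU factorization $P_1^TBP_2=LU$ in which $P_1L$ and $P_2U^H$ are given as products of permutations, elementary triangular matrices, and peeling transformations.
If $\max(m,n)-\rank(B)=O(\tau)$, the same bound holds for explicit $L$ and $U$.
\end{corollary}
\begin{proof}
Apply Corollary~\ref{cor:tw} to $A$.
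Its vertices fall into two sides, the rows and the columns of $B$.
While the block on each side is zero, every pivot pairs a row $u$ with a column $v$.
In terms of the current $B$, column $u$ of its transformation is $B[:,v]/b_{uv}$, on the row side, and column $v$ is $(B[u,:]/b_{uv})^H$, on the column side.
The zero blocks thus persist.
A peeling also stays within one side, since the rows $J$ are independent and rows from different sides have disjoint supports.

So every transformation splits into a part on each side, and $B=G_1\Delta G_2^H$, where $G_1$ and $G_2$ are the products of these parts and $\Delta$ is the diagonal matrix of the entries $b_{uv}$.
By Lemma~\ref{lem:product}, $G_1$ and $G_2$ are row permutations of unit lower trapezoidal matrices.
Take $P_1L=G_1$ and $P_2U^H=G_2\Delta^H$, absorbing each entry of $\Delta^H$ into its elementary factor.
For the last claim, note that $A$ has nullity $m+n-2\rank(B)$.
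\end{proof}

Let $D_{\mathrm{dense}}(s)$ bound the parallel depth of matrix sums, matrix products, and the kernels of Lemmas~\ref{lem:basis} and~\ref{lem:dense}, in dimension at most $s$.

\begin{corollary}
If $A\in\F^{n\times n}$ is $H$-symmetric and its graph has treewidth $\tau\ge1$, there is a binary tree decomposition on which Algorithm~\ref{alg} can be run with $O(n\tau^{\omega-1})$ operations and depth $O(\log(n/\tau+1)\,D_{\mathrm{dense}}(O(\tau)))$.
\end{corollary}
\begin{proof}
We use the same two facts about graphs as~\cite{sol}.
A graph of treewidth $\tau$ on $n$ vertices has a tree decomposition with $O(n/\tau)$ bags of size $O(\tau)$~\cite[Theorem~13]{gosset}.
A decomposition with $b$ bags of size at most $s$ can be turned into a binary one with $O(b)$ bags of size $O(s)$ and height $O(\log(b+1))$~\cite[Theorem~2]{cip}.
By Theorem~\ref{thm:main}, it remains to show that a node needs to wait only for its children.

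Let $U_t$ be the sum of the Schur complement updates made in the subtree of $t$, restricted to the vertices not removed there.
A vertex of a front that survives the step lies in the front of the parent.
Hence $U_t$ is supported on $S_t\cup J$.
For the same reason, no vertex of $W$ has been in a processed front outside the subtree of $t$, since it would then lie in a second unprocessed front.
So the rows $W$ of $M$ are those of $A+\sum_cU_c$, where $c$ ranges over the children of $t$.
These rows determine the step at $t$, and adding its update to $\sum_cU_c$ gives $U_t$ after restriction.
\end{proof}

\section{Conclusion}

Given a binary tree decomposition, a peeled implicit LDL decomposition can be obtained from two row bases and one nonsingular dense factorization per bag.
Lemma~\ref{lem:principal} handles singular blocks in both parts of the argument.
It supplies a balanced nonsingular block in the dense recursion, and the zero block that permits peeling in the sparse one.

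Our analysis is for exact arithmetic and gives no bound on round-off error.
We have not revisited the results of~\cite{sol} on butterfly factorization of the inverse.
Nor do we settle the question raised there of whether an explicit factor can be computed with $O(n\tau^{\omega-1})$ operations when the nullity is large.

\begin{thebibliography}{99}

\bibitem{ay}
N.~Alon and R.~Yuster,
\emph{Matrix sparsification and nested dissection over arbitrary fields},
J. ACM, 60 (2013), article~25.

\bibitem{bh}
J.~R. Bunch and J.~E. Hopcroft,
\emph{Triangular factorization and inversion by fast matrix multiplication},
Math. Comp., 28 (1974), pp.~231--236.

\bibitem{cip}
K.~Chatterjee, R.~Ibsen-Jensen, and A.~Pavlogiannis,
\emph{Optimal tree-decomposition balancing and reachability on low treewidth graphs},
technical report, IST Austria, 2014.

\bibitem{dr}
I.~S. Duff and J.~K. Reid,
\emph{The multifrontal solution of indefinite sparse symmetric linear equations},
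ACM Trans. Math. Software, 9 (1983), pp.~302--325.

\bibitem{dp}
J.-G. Dumas and C.~Pernet,
\emph{Symmetric indefinite triangular factorization revealing the rank profile matrix},
in Proc. ISSAC, 2018; arXiv:1802.10453.

\bibitem{fomin}
F.~V. Fomin, D.~Lokshtanov, M.~Pilipczuk, S.~Saurabh, and M.~Wrochna,
\emph{Fully polynomial-time parameterized computations for graphs and matrices of low treewidth},
ACM Trans. Algorithms, 14 (2018); arXiv:1511.01379.

\bibitem{fht20}
M.~F\"urer, C.~Hoppen, and V.~Trevisan,
\emph{Efficient diagonalization of symmetric matrices associated with graphs of small treewidth},
in Proc. ICALP, 2020; full version, arXiv:2109.02515.

\bibitem{fht25}
M.~F\"urer, C.~Hoppen, and V.~Trevisan,
\emph{Fast Gaussian elimination for low treewidth matrices},
in Proc. ESA, 2025.

\bibitem{gosset}
D.~Gosset, D.~Grier, A.~Kerzner, and L.~Schaeffer,
\emph{Fast simulation of planar Clifford circuits},
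Quantum, 8 (2024); arXiv:2009.03218.

\bibitem{imh}
O.~H. Ibarra, S.~Moran, and R.~Hui,
\emph{A generalization of the fast LUP matrix decomposition algorithm and applications},
J. Algorithms, 3 (1982), pp.~45--56.

\bibitem{ps}
Y.~Pang and E.~Solomonik,
\emph{Simulating Clifford circuits with Gaussian elimination},
arXiv:2511.06127, 2025.

\bibitem{sol}
E.~Solomonik,
\emph{Sparse LDL, LU, and inverse butterfly factorization via tree decomposition},
arXiv:2504.20305, 2025.

\bibitem{strassen}
V.~Strassen,
\emph{Gaussian elimination is not optimal},
Numer. Math., 13 (1969), pp.~354--356.

\end{thebibliography}

\appendix
\section{Dense Row Basis Computation}
\label{app}

The following argument is the row-halving recursion of~\cite{bh,imh}, with a right inverse in place of triangular factors.

\begin{proof}[Proof of Lemma~\ref{lem:basis}]
We compute a row basis $R$ and a matrix $Y$ with $C[R,:]\,Y=I$.
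This suffices, since then $X=CY$, and $Y=C^{-1}$ if $C$ is nonsingular.

Let $C$ have $p$ rows.
If $p=1$ and the row is zero, take $R=\emptyset$.
If $p=1$ and $c_{1j}\ne0$, take that row and $Y=e_j/c_{1j}$.
For $p>1$, split the rows into halves $C_1$ and $C_2$.
Recursion on $C_1$ gives $R_1$ and $Y_1$.
Put $B_1=C[R_1,:]$ and $\Pi=I-Y_1B_1$.
The map $v\mapsto v\Pi$ has the row space of $C_1$ as its kernel, because $B_1\Pi=0$ and $v-v\Pi=(vY_1)B_1$.
So if recursion on $C_2\Pi=C_2-(C_2Y_1)B_1$ gives $R_2$ and $Y_2$, then $R=R_1\cup R_2$ is a row basis of $C$.

Put $B_2=C[R_2,:]$ and $V=\Pi Y_2=Y_2-Y_1(B_1Y_2)$.
Then $B_1V=0$ and $B_2V=I$, so we may take
\[
Y=\begin{bmatrix}Y_1-V(B_2Y_1)&V\end{bmatrix}.
\]
The matrix $\Pi$ is never formed.
Each of the six products computed has two dimensions at most $p$ and one at most $m$, and so costs $O(mp^{\omega-1})$.
The total cost $f(p)$ satisfies $f(1)=O(m)$ and
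$f(p)\le f(\lfloor p/2\rfloor)+f(\lceil p/2\rceil)+O(mp^{\omega-1})$.
Since $\omega>2$, this gives $f(p)=O(mp^{\omega-1})=O(m^\omega)$.
\end{proof}

\end{document}
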